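\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\let\eps=\varepsilon
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xs}{x_\star}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\num}[1]{\langle #1\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Alternating minimal energy methods with retained bases:
a square-root rate for SPD systems and convergence for
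nonsymmetric positive definite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AMEn algorithm of Dolgov and Savostyanov solves $d$-dimensional linear systems in the tensor train format.
Their convergence theorem requires a symmetric positive definite (SPD) matrix, and for a large condition number $\kappa$ it needs about $(\kappa/4)^{d-1}$ sweeps to guarantee that the energy is halved.
We modify the algorithm so that the interface bases are extended instead of overwritten, and keep its one-core Galerkin updates and its local residual enrichment.
For SPD systems we prove that $O(\sqrt{d\kappa}\log(d\kappa))$ sweeps then halve the energy from any initial guess, provided that the relative truncation errors are at most $1/(20d\sqrt\kappa)$.
For $\kappa\ge90d$ this is sharp up to the logarithm.
Without truncation we also prove a superlinear estimate for clustered spectra.
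For nonsymmetric matrices with a positive definite symmetric part the method converges globally, in a number of sweeps polynomial in $d$ and in the condition number of that part.
Here the degree and the admissible truncation error depend on the angle of the numerical range.
Two $9\times9$ examples show that the original algorithm has neither the square-root rate nor this global convergence.
Our estimates count sweeps, and do not give polynomial bounds for the ranks.
\end{abstract}

\section{Introduction}
This paper continues the analysis of the \emph{alternating minimal energy} (AMEn) method, introduced by Dolgov and Savostyanov in~\cite{ds1,ds2}; see also the journal version~\cite{ds3}.
The unknown of the system $Ax=y$ is an array with $d$ indices, too large to be stored in full, and it is sought in the \emph{tensor train} (TT) format~\cite{osel}.
Alternating methods for this format, such as DMRG~\cite{white} and ALS~\cite{hrs}, compute one or two TT-cores at a time.
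The analysis of ALS as a nonlinear Gauss--Seidel iteration gives local convergence~\cite{ru}.

AMEn follows each one-core update by an enrichment of that core with a part of the current residual.
The main theorem of~\cite[Thm.~2]{ds2} shows that this gives global convergence for SPD matrices.
Its rate is assembled from $d-1$ steepest descent rates.
With exact residuals, the fraction of the energy that a sweep is guaranteed to remove is
\begin{equation}\label{eq:old}
 \left(\frac{4\kappa}{(\kappa+1)^2}\right)^{d-1},
\end{equation}
where $\kappa$ is the condition number.
The related method $\mathrm{ALS}(t+z)$ of~\cite{ds1} enriches all cores at once, and is proved to halve the energy in $O(\kappa)$ sweeps.

Two questions are left open in~\cite{ds2}.
First, the observed convergence resembles that of a Krylov method, while the theory stays at the level of steepest descent.
Second, the method works on nonsymmetric examples, but the estimate in the appendix of~\cite{ds2} assumes that the individual steps reduce the residual, and even then it may exceed one.

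We show that in the worst case both questions have a negative answer for the original algorithm, and a positive answer if the bases computed earlier are \emph{retained}.
For SPD matrices, the modified method halves the energy in $O(\sqrt{d\kappa}\log(d\kappa))$ sweeps (Theorem~\ref{thm:spd}).
The residuals and the solution cores may be truncated with a relative error of order $1/(d\sqrt\kappa)$.
For $\kappa\ge90d$, neither square root can be improved for this method (Theorem~\ref{thm:lower}).
If $A$ has a positive definite symmetric part with condition number $\kappa$, and its numerical range lies in the sector $|\arg\zeta|\le\vartheta$, then $O((d\sqrt\kappa)^{p})$ sweeps suffice for every $p>\pi/(\pi-2\vartheta)$ (Theorem~\ref{thm:nonsym}).
The admissible truncation error has the same order as before, with constants depending on $\vartheta$ and $p$.

Krylov rates are available for methods that run a global Krylov recurrence in TT arithmetic, such as TT-GMRES~\cite{ttgmres}; see~\cite{perf} for a practical comparison with AMEn.
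For $d=2$, Galerkin projection on accumulated bases is used in~\cite{ks} and in the subspace conjugate gradient method~\cite{pis}.
Keeping the old basis next to the updated one is also the idea of the rank-adaptive integrator~\cite{ckl}.
The difficulty specific to AMEn is that each core is enriched with a projection of a \emph{different} residual.
For $d>2$ the search spaces need not contain any global residual, so the usual comparison with a polynomial method does not apply.

Our proof writes the energy after a sweep as a sum over the $d-1$ bonds of the train.
On each bond, the corrections made in different sweeps are orthogonal, and they cancel when the sweeps are averaged.
Several tools are borrowed.
Obtaining a square root by summing orthogonal vectors goes back to Nemirovsky and Yudin~\cite{ny}.
The dyadic splitting in Lemma~\ref{lem:avg} is that of Rademacher and Menshov; compare the use of triangular truncation for SOR in~\cite{oswald}.
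The superlinear estimate is modelled on Winther's for conjugate gradients~\cite{winther}.
Feischl~\cite{feischl} showed that nested Galerkin corrections remain almost orthogonal without symmetry, and that this yields linear convergence of adaptive methods; see also~\cite{gantumur,fn}.
Lemma~\ref{lem:qo} is an estimate of this type, proved here in the form we need.

Section~\ref{sec:def} fixes the notation.
Section~\ref{sec:amen} presents the algorithm, the counterexamples and the SPD theory.
Section~\ref{sec:nonsym} treats nonsymmetric systems, and Section~\ref{sec:lower} gives the lower bound.

\section{Notations and definitions}\label{sec:def}
All data are real, $d\ge2$, and $x\in\R^{n_1}\otimes\dots\otimes\R^{n_d}$.
The $k$-th \emph{unfolding} of $x$ is the matrix with rows indexed by $(i_1,\dots,i_k)$ and columns indexed by $(i_{k+1},\dots,i_d)$.
Its column and row spaces are denoted by $\col_kx$ and $\row_kx$.
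They are spanned by the interface matrices $X^{\le k}$ and $X^{>k}$ of a minimal TT representation of $x$.

Only such spans matter in the analysis.
We therefore describe the state of an alternating method by \emph{left} and \emph{right} spaces $\cL_k$ and $\cR_k$, $k=1,\dots,d-1$, such that
\begin{equation}\label{eq:nest}
 \cL_k\subset\cL_{k-1}\otimes\R^{n_k},\qquad
 \cR_k\subset\R^{n_{k+1}}\otimes\cR_{k+1},\qquad
 \cL_0=\cR_d=\R.
\end{equation}
These inclusions say that each space is stored as one TT-core.
The \emph{local spaces} and \emph{bond spaces} are
\[
 \cV_k=\cL_{k-1}\otimes\R^{n_k}\otimes\cR_k,\qquad
 \cW_k=\cL_k\otimes\cR_k\subset\cV_k\cap\cV_{k+1}.
\]
Thus $\cV_k$ is the range of the frame matrix $\mathcal X_{\ne k}$ of~\cite{ds2}.
Let $P_k$ be the orthogonal projector on $\cL_k\otimes\R^{n_{k+1}\cdots n_d}$.
By~\eqref{eq:nest}, the ranges of $I=P_0,P_1,\dots,P_{d-1}$ decrease, and the last one is $\cV_d$.

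We always assume that $H=(A+A^\top)/2$ is positive definite.
Its extreme eigenvalues are $\lmin$ and $\lmax$, and $\kappa=\lmax/\lmin$.
With $\xs=A^{-1}y$, the \emph{energy} is
\[
 J(x)=\|\xs-x\|_H^2=(\xs-x,\,y-Ax).
\]
Norms and orthogonality are Euclidean unless a matrix is indicated.
The departure from symmetry is measured by the angle $\vartheta\in[0,\pi/2)$,
\[
 \tan\vartheta=\|H^{-1/2}(A-H)H^{-1/2}\|,\qquad
 K=\|H^{-1/2}AH^{-1/2}\|=1/\cos\vartheta.
\]
Then $|\arg v^*Av|\le\vartheta$ for complex $v\ne0$, and for real vectors
\begin{equation}\label{eq:cont}
 |(u,Av)|\le K\|u\|_H\|v\|_H,\qquad \|Av\|\le K\sqrt{\lmax}\,\|v\|_H.
\end{equation}
In the SPD case $H=A$ and $K=1$.

The \emph{Galerkin projection} of $v$ on a subspace $\cS$ is the vector $G_\cS v\in\cS$ with $A(v-G_\cS v)\perp\cS$.
It exists and is unique, and $G_\cS G_{\cS'}=G_\cS$ if $\cS\subset\cS'$.
The defining condition and~\eqref{eq:cont} give
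\begin{equation}\label{eq:cea}
 \|v-G_\cS v\|_H\le K\|v-s\|_H,\qquad
 \|G_\cS v-s\|_H\le K\|v-s\|_H,\qquad s\in\cS.
\end{equation}
In the SPD case $G_\cS$ is $A$-orthogonal, so that
\begin{equation}\label{eq:pyth}
 J(s)=J(G_\cS\xs)+\|s-G_\cS\xs\|_A^2,\qquad s\in\cS.
\end{equation}

\section{Alternating minimal energy methods}\label{sec:amen}
\subsection{Overwritten and retained bases}
Step $k$ of the original AMEn sweep~\cite[Alg.~1]{ds2} computes the one-core Galerkin solution and the residual of the reduced problem,
\[
 u_k=G_{\cV_k}\xs,\qquad z_k=P_{k-1}(y-Au_k).
\]
For $k<d$ it then \emph{overwrites} $\cL_k$ by $\col_ku_k+\col_k\tilde z_k$, where $\tilde z_k\approx z_k$.
The next sweep starts with $\cR_k=\row_ku_d$.
In this description, linearly dependent columns of a core are dropped.

Algorithm~\ref{alg} computes $u_k$ and $z_k$ by the same formulas, but only enlarges the spaces.
It can be started from any $x_0$ with $\cL_k=\col_kx_0$ and $\cR_k=\row_kx_0$.
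We write $x_m$ for the output of sweep $m$.

\begin{algorithm}[t]
\caption{One sweep of AMEn with retained bases}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Spaces~\eqref{eq:nest}, a vector $t$ that lies in every $\cW_k$, a tolerance $0\le\eps\le1/2$
\ENSURE Enlarged spaces~\eqref{eq:nest}, a vector $x$ that lies in every $\cW_k$
\FOR{$k=1,\dots,d$}
 \STATE Solve the local problem, $u_k=G_{\cV_k}\xs$
 \STATE If $k>1$, enlarge $\cR_{k-1}$ inside $\R^{n_k}\otimes\cR_k$ so that
   $\dist_H(u_k,\cW_{k-1})\le\eps\|u_k-t\|_H$
 \STATE If $k<d$, put $z_k=P_{k-1}(y-Au_k)$ and enlarge $\cL_k$ inside $\cL_{k-1}\otimes\R^{n_k}$ so that
   $\dist_H(u_k,\cW_k)\le\eps\|u_k-t\|_H$ and $\|(I-P_k)z_k\|\le\eps\|z_k\|$
\ENDFOR
\STATE Choose $x\in\cV_d$ with $\|x-u_d\|_H\le\eps\|u_d-t\|_H$, and add $\row_kx$ to every $\cR_k$
\end{algorithmic}
\end{algorithm}

The conditions of the algorithm can always be met.
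In the \emph{exact version}, $\eps=0$, line~3 adds precisely $\row_{k-1}u_k$, line~4 adds precisely $\col_ku_k+\col_kz_k$, and $x=u_d$.
For $\eps>0$ the new columns may be compressed.
For example, the distance conditions hold if the added columns come from an SVD of the core of $u_k-t$, truncated with relative error $\eps/\sqrt\kappa$.
The residual can be compressed as in~\cite[Sec.~4.1]{ds2}.
Our upper bounds hold for every choice that the algorithm allows.

\begin{remark}\label{rem:rank}
Suppose that all spaces have dimension at most $R$ before a sweep.
The $k$-th unfolding of $z_k$ has rank at most $\rho=r(A)R+r(y)$, where $r(\cdot)$ is the maximal TT-rank.
After the sweep, the dimensions are at most $R+\rho$ in the original algorithm.
In the exact version of Algorithm~\ref{alg} they are at most $2R+\rho$ on the left and $5R+2\rho$ on the right.
With accurate residuals, the ranks of both methods may therefore grow geometrically.
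\end{remark}

\subsection{The original method in two dimensions}
We first show why a modification is needed.
In the examples below the residual contributes no new column, and AMEn behaves like the Gauss--Seidel method for two unknowns.

\begin{theorem}\label{thm:neg}
Consider the original AMEn algorithm with $\tilde z_k=z_k$, $d=2$ and $n_1=n_2=3$.
\begin{enumerate}
\item[(a)] For every $\kappa>1$ there are an SPD system with condition number $\kappa$ and $\operatorname{rank}(A-I)=2$, and an initial guess, such that
\[
 \lim_{m\to\infty}\frac{J(x_{m+1})}{J(x_m)}=\left(\frac{\kappa-1}{\kappa+1}\right)^4.
\]
\item[(b)] There are a system with $H=I$ and $\|A\|=\sqrt5$, and an initial guess, such that $J(x_m)=1/2$ for all $m\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e_1,e_2,e_3$ be the unit vectors, $v_1=e_3\otimes e_1$ and $v_2=e_2\otimes e_3$.
Take $\sigma=\pm1$ and $\omega>0$ with $\gamma=1-\sigma\omega^2>0$, and put
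\[
 A=I+\omega(v_1v_2^\top+\sigma v_2v_1^\top),\qquad
 y=\xs=e_1\otimes e_1+e_2\otimes e_2.
\]
For $s\ne0$ let $\beta=1/(1+\gamma s^2)$ and
\[
 \cL(s)=\Span\{e_1+se_3,\,e_2\},\qquad \cR(s)=\Span\{e_1,\,e_2+se_3\}.
\]
Suppose that $\cR_1=\cR(s)$.
With $s'=-\omega\beta s$, substitution gives
\begin{align*}
 u_1&=(e_1+s'e_3)\otimes e_1+\beta\,e_2\otimes(e_2+se_3),\\
 y-Au_1&=\beta\gamma s\;e_2\otimes(se_2-e_3).
\end{align*}
This residual is orthogonal to $\R^3\otimes\cR(s)$, so $u_1$ is indeed the local solution.
The column $e_2$ of the residual already lies in $\col_1u_1$, and hence $\cL_1=\cL(s')$.
Similarly, if $\cL_1=\cL(s)$, then with $s'=-\sigma\omega\beta s$ we have
\begin{align*}
 u_2&=\beta\,(e_1+se_3)\otimes e_1+e_2\otimes(e_2+s'e_3),\\
 y-Au_2&=\beta\gamma s\;(se_1-e_3)\otimes e_1,
\end{align*}
and the next sweep starts with $\cR_1=\cR(s')$.

Start from $x_0=e_1\otimes e_1+e_2\otimes(e_2+se_3)$.
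Every step replaces $|s|$ by $\omega|s|/(1+\gamma s^2)$ and returns a vector $u$ with $J(u)=(\xs,y-Au)=\beta\gamma s^2$.

For (a), take $\sigma=1$ and $\omega=(\kappa-1)/(\kappa+1)$.
The eigenvalues of $A$ are $1$ and $1\pm\omega$.
The parameter $s$ tends to zero without vanishing, so the ratio of the energies of consecutive steps tends to $\omega^2$.
For (b), take $\sigma=-1$, $\omega=2$ and $s^2=1/5$.
Then $\gamma=5$, $\beta=1/2$, and $|s|$ never changes.
\end{proof}

\subsection{Retained bases in higher dimensions}
We turn to Algorithm~\ref{alg}.
The two lemmas of this subsection do not use symmetry.
Within a sweep, $\cL_k$ changes only in step $k$, and from now on $P_k$ denotes the projector after this change.
We write
\[
 c_k=(I-P_k)\xs
\]
for the part of the solution that the $k$-th left space misses.

\begin{lemma}\label{lem:id}
In every sweep,
\begin{equation}\label{eq:id}
 J(u_d)=\sum_{k=1}^{d-1}\bigl(c_k,\;(I-P_k)z_k-A(u_{k+1}-u_k)\bigr).
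\end{equation}
\end{lemma}
\begin{proof}
Let $r_k=y-Au_k$.
The residual $r_d$ is orthogonal to $\cV_d$, which contains $u_d$ and $P_{d-1}\xs$.
Hence $J(u_d)=(c_{d-1},r_d)$.
Since $c_0=0$, this equals
\[
 \sum_{k=1}^{d-1}\bigl[(c_k,r_{k+1})-(c_{k-1},r_k)\bigr]
 =\sum_{k=1}^{d-1}\bigl[(c_k-c_{k-1},r_k)+(c_k,r_{k+1}-r_k)\bigr].
\]
Here $r_{k+1}-r_k=-A(u_{k+1}-u_k)$.
Moreover $P_{k-1}-P_k=(I-P_k)P_{k-1}$, which gives
$(c_k-c_{k-1},r_k)=(\xs,(I-P_k)z_k)=(c_k,(I-P_k)z_k)$.
\end{proof}

We now add~\eqref{eq:id} over the sweeps $m=1,\dots,N$, whose number is shown as a superscript.
Let $g_k^m$ and $\hat g_k^m$ be the Galerkin solutions $G_{\cW_k}\xs$ at the end of steps $k$ and $k+1$ of sweep $m$, respectively, and let
\[
 h_k^m=\hat g_k^m-g_k^m.
\]
These vectors are not computed.
If $\eps=0$, they equal $u_k^m$, $u_{k+1}^m$ and $u_{k+1}^m-u_k^m$.
Because the bases are retained, for each fixed $k$ the vectors
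\begin{equation}\label{eq:seq}
 g_k^1,\ \hat g_k^1,\ g_k^2,\ \hat g_k^2,\ \dots,\ g_k^N,\ \hat g_k^N
\end{equation}
are Galerkin solutions on an increasing sequence of spaces, all of which contain $x_0$.
Put
\[
 E=\|\xs-x_0\|_H,\qquad D=\max_{k,m}\|u_k^m-x_{m-1}\|_H,\qquad
 S_k^2=\max\sum_{I}\Bigl\|\sum_{m\in I}h_k^m\Bigr\|_H^2,
\]
where the last maximum is over all families of disjoint sets $I\subset\{1,\dots,N\}$.

\begin{lemma}\label{lem:avg}
With $\ell_N=1+\lceil\log_2N\rceil$,
\begin{equation}\label{eq:avg}
 \frac1N\sum_{m=1}^NJ(u_d^m)\le K\sqrt\kappa\,E
 \left(\frac{\ell_N}{N}\sum_{k=1}^{d-1}S_k+(d-1)K\eps\,(2D+E)\right).
\end{equation}
\end{lemma}
\begin{proof}
The vector $x_0$ lies in all local spaces and in the ranges of all $P_k^m$.
By~\eqref{eq:cont} and~\eqref{eq:cea},
\[
 \|c_k^m\|\le\|\xs-x_0\|\le E/\sqrt{\lmin},\qquad
 \|z_k^m\|\le K^2\sqrt{\lmax}\,E.
\]
Since $\cW_k\subset\cV_k$, the vector $g_k^m$ is also the Galerkin projection of $u_k^m$ on $\cW_k$.
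Line~4 and~\eqref{eq:cea} give $\|u_k^m-g_k^m\|_H\le K\eps D$.
In the same way, line~3 gives $\|u_{k+1}^m-\hat g_k^m\|_H\le K\eps D$.
Therefore the $k$-th term of~\eqref{eq:id} differs from $-(c_k^m,Ah_k^m)$ by at most $K^2\sqrt\kappa\,E\,\eps(2D+E)$.
It remains to prove that
\begin{equation}\label{eq:tri}
 \Bigl|\sum_{m=1}^N(c_k^m,Ah_k^m)\Bigr|\le\ell_NK\sqrt\kappa\,E\,S_k.
\end{equation}

Fix $k$.
The ranges of $P_k^m$ increase with $m$, so the vectors $\phi_i=c_k^i-c_k^{i+1}$, $i<N$, and $\phi_N=c_k^N$ are mutually orthogonal.
They satisfy $c_k^m=\sum_{i\ge m}\phi_i$ and $\sum_i\|\phi_i\|^2\le E^2/\lmin$.
The sum in~\eqref{eq:tri} equals $\sum_{m\le i}(\phi_i,Ah_k^m)$.

Divide the pairs $m\le i$ into $\ell_N$ classes.
One class consists of the pairs with $m=i$.
The other pairs are classified by the highest binary digit in which $m-1$ and $i-1$ differ.
Each class is a union of products $I\times I'$, in which the sets $I$ are disjoint and the sets $I'$ are disjoint.
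Indeed, $I$ and $I'$ are singletons in the first class, and the two halves of a dyadic interval in the others.
By~\eqref{eq:cont} and the Cauchy--Schwarz inequality, one class contributes at most
\[
 K\sqrt{\lmax}\sum_{I\times I'}\Bigl\|\sum_{i\in I'}\phi_i\Bigr\|\,
 \Bigl\|\sum_{m\in I}h_k^m\Bigr\|_H\le K\sqrt\kappa\,E\,S_k.
\]
This proves~\eqref{eq:tri}.
\end{proof}

For SPD matrices, the initial energy bounds the corrections on all bonds together.
This gives our main result.

\begin{theorem}\label{thm:spd}
Let $A$ be SPD.
For every admissible input of Algorithm~\ref{alg} and every $N\ge1$,
\begin{equation}\label{eq:spd}
 J(x_N)\le\left(\sqrt{d\kappa}\;\frac{2+\log_2N}{N}+5d\sqrt\kappa\,\eps\right)J(x_0).
\end{equation}
The energies $J(x_m)$ do not increase.
If $\eps\le1/(20d\sqrt\kappa)$, then
\begin{equation}\label{eq:half}
 J(x_m)\le2^{-\lfloor m/N_0\rfloor}J(x_0),\qquad
 N_0=\bigl\lceil8\sqrt{d\kappa}\,\log_2(16d\kappa)\bigr\rceil.
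\end{equation}
\end{theorem}
\begin{proof}
The input $t$ of a sweep lies in all its local spaces.
By~\eqref{eq:pyth} we have $\|u_k-t\|_A^2=J(t)-J(u_k)$, and
\[
 J(x)=J(u_d)+\|x-u_d\|_A^2\le J(u_d)+\eps^2\bigl(J(t)-J(u_d)\bigr)\le J(t).
\]
So the energies do not increase, $D\le E$, and $J(x_m)\le J(u_d^m)+\eps^2E^2$.

Again by~\eqref{eq:pyth}, $J(g_k^m)\le J(u_k^m)+\eps^2E^2$ and $J(\hat g_k^m)\ge J(u_{k+1}^m)$.
Hence
\[
 \|h_k^m\|_A^2=J(g_k^m)-J(\hat g_k^m)\le J(u_k^m)-J(u_{k+1}^m)+\eps^2E^2.
\]
Summing over $k$ and using $J(u_1^m)\le J(x_{m-1})$, we obtain
\begin{equation}\label{eq:budget}
 \sum_{k=1}^{d-1}\|h_k^m\|_A^2\le J(x_{m-1})-J(x_m)+d\eps^2E^2.
\end{equation}
The increments of the sequence~\eqref{eq:seq} are mutually $A$-orthogonal, so $S_k^2=\sum_m\|h_k^m\|_A^2$.
By~\eqref{eq:budget}, $\sum_kS_k^2\le(1+Nd\eps^2)E^2$, and thus
\[
 \sum_{k=1}^{d-1}S_k\le\bigl(\sqrt d+d\sqrt N\,\eps\bigr)E.
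\]
The spaces $\cV_d$ increase, so $J(u_d^N)$ is at most the left-hand side of~\eqref{eq:avg}.
Since $\ell_N\le2\sqrt N$, we arrive at
\[
 J(x_N)\le\left(\sqrt{d\kappa}\,\frac{\ell_N}{N}
 +2d\sqrt\kappa\,\eps+3(d-1)\sqrt\kappa\,\eps+\eps^2\right)E^2,
\]
which implies~\eqref{eq:spd}.

For~\eqref{eq:half}, let $s=\sqrt{d\kappa}$ and $L=\log_2(4s)\ge2$, so that $N_0\ge16sL$.
The first term in~\eqref{eq:spd} decreases with $N$.
At $N=16sL$ it equals $(4+L+\log_2L)/(16L)\le1/4$.
The second term is also at most $1/4$.
The output of any sweep is an admissible input, so the estimate applies to each group of $N_0$ sweeps.
\end{proof}

\begin{remark}
The estimate~\eqref{eq:half} remains true if the spaces are reset to $\col_kx_m$ and $\row_kx_m$ after every $N_0$ sweeps.
The bases need not be retained for longer.
\end{remark}

The same orthogonality gives an estimate in terms of the whole spectrum.

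\begin{theorem}\label{thm:super}
Let $A$ be SPD with eigenvalues $\lambda_j$, let $\eps=0$, and let $\lambda\in\R$.
Let $\Sigma_N$ be the sum of the $N$ largest of the numbers $(\lambda_j-\lambda)^2/(\lambda_j\lmin)$, or of all of them if there are fewer than $N$.
Then Algorithm~\ref{alg} satisfies
\[
 J(x_N)\le\left(\frac{(d-1)\Sigma_N}{N+(d-1)\Sigma_N}\right)^NJ(x_0).
\]
\end{theorem}
\begin{proof}
Now $x_m=u_d^m$ and $h_k^m=u_{k+1}^m-u_k^m$ both lie in the range of $P_k^m$.
Hence $(c_k^m,h_k^m)=0$ and $\|c_k^m\|^2\le J(x_m)/\lmin$.
Lemma~\ref{lem:id} becomes $J(x_m)=-\sum_k(c_k^m,(A-\lambda I)h_k^m)$.
By the Cauchy--Schwarz inequality and~\eqref{eq:budget},
\[
 J(x_m)\le a_m\bigl(J(x_{m-1})-J(x_m)\bigr),\qquad
 a_m=\sum_{k:\,h_k^m\ne0}\frac{\|(A-\lambda I)h_k^m\|^2}{\lmin\|h_k^m\|_A^2}.
\]
Thus $J(x_N)\le J(x_0)\prod_{m=1}^Na_m/(1+a_m)$, and we may assume that all $a_m>0$.
For fixed $k$ the vectors $A^{1/2}h_k^m$ are mutually orthogonal.
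Ky Fan's maximum principle for the matrix $(A-\lambda I)^2A^{-1}$ gives $\sum_ma_m\le(d-1)\Sigma_N$.
The claim follows because $a\mapsto\log(a/(1+a))$ is increasing and concave.
\end{proof}

\begin{remark}
If $A-\lambda I$ has a fixed rank and the spectrum lies in a fixed positive interval, then $\Sigma_N$ is bounded.
The energy then decays like $(C/N)^N$, uniformly in the mode sizes.
By Theorem~\ref{thm:neg}(a), the original algorithm may converge only linearly on such a matrix.
\end{remark}

\section{Nonsymmetric systems}\label{sec:nonsym}
\subsection{Galerkin projections on nested subspaces}
Without symmetry, a Galerkin step may increase the energy, and successive corrections are orthogonal in one order only.
Their Gram matrix is nevertheless conditioned well enough for Lemma~\ref{lem:avg}.

\begin{lemma}\label{lem:qo}
Let $\cS_1\subset\dots\subset\cS_M$ and $g_0\in\cS_1$.
Put $g_i=G_{\cS_i}\xs$ and $h_i=g_i-g_{i-1}$ for $i=1,\dots,M$.
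If $2\vartheta/\pi<\alpha<1$, then for every family of disjoint index sets $I$,
\[
 \Bigl(\sum_I\Bigl\|\sum_{i\in I}h_i\Bigr\|_H^2\Bigr)^{1/2}\le K^2\,\Gamma\,\|\xs-g_0\|_H,
 \qquad \Gamma=\frac{e^2(M+1)^\alpha}{\sin(\alpha\pi/2-\vartheta)}.
\]
\end{lemma}
\begin{proof}
Let $U$ be the matrix whose columns are the nonzero $h_i$, in their order, scaled to unit $H$-norm.
Let $T=U^\top AU$.
For $i<j$ we have $h_i\in\cS_{j-1}$ and $Ah_j\perp\cS_{j-1}$.
So $T$ is triangular with unit diagonal, and its order is at most $M$.
Its numerical range lies in the sector $|\arg\zeta|\le\vartheta$.
The matrix $T^{-1}$ has the same properties, since $v^*T^{-1}v=\overline{w^*Tw}$ for $v=Tw$.

We claim that $\|Y\|\le\Gamma$ for $Y=T$ and for $Y=T^{-1}$.
Put $\theta=\alpha\pi/2$ and $\mu=1/\sin(\theta-\vartheta)$.
For unit vectors $a$ and $b$, consider
\[
 \varphi(\zeta)=a^\top(I-\zeta Y)^{-1}b.
\]
This rational function vanishes at infinity.
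Its only possible pole is $\zeta=1$, of order at most $M$.
If $\theta\le|\arg\zeta|\le\pi$, then $|1-\zeta\,v^*Yv|\ge\sin(\theta-\vartheta)$ for every complex unit vector $v$, and hence $|\varphi(\zeta)|\le\mu$.

In the sector $|\arg\zeta|\le\theta$, the variable $\xi=\zeta^{1/\alpha}$ ranges over the right half-plane.
The function $\varphi(\zeta)\bigl(\frac{1-\xi}{1+\xi}\bigr)^M$ is analytic inside this sector, is continuous up to its boundary, and vanishes at infinity.
Its modulus is at most $\mu$ on the boundary, and therefore also inside.
For $|\xi|\le1/(M+1)$ this gives $|\varphi(\zeta)|\le\mu(1+2/M)^M\le e^2\mu$.
Thus $|\varphi|\le e^2\mu$ on the whole disc $|\zeta|\le(M+1)^{-\alpha}$.
Cauchy's estimate yields $|a^\top Yb|=|\varphi'(0)|\le\Gamma$, which is the claim.

For a real vector $c$ we now have $\|Uc\|_H^2=(c,Tc)\le\Gamma\|c\|^2$.
With $b=T^{-1}c$ we also have $\|Ub\|_H^2=(b,c)\le\Gamma\|c\|^2$ and $\|c\|^2=(Uc,AUb)\le K\|Uc\|_H\|Ub\|_H$.
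Hence $\|c\|^2\le K^2\Gamma\|Uc\|_H^2$.
These two bounds give
\[
 \sum_I\Bigl\|\sum_{i\in I}h_i\Bigr\|_H^2\le\Gamma\sum_i\|h_i\|_H^2
 \le K^2\Gamma^2\|g_M-g_0\|_H^2.
\]
Finally, $\|g_M-g_0\|_H\le K\|\xs-g_0\|_H$ by~\eqref{eq:cea}.
\end{proof}

\subsection{Global convergence}
In the next theorem the local problems are posed for $A$ itself, as in the nonsymmetric experiments of~\cite{ds2}.
No normal equations, shifts or step sizes are used.

\begin{theorem}\label{thm:nonsym}
Let $H$ be positive definite with condition number $\kappa$, and let $2\vartheta/\pi<\alpha<1$.
There is a constant $C\ge1$, depending only on $\vartheta$ and $\alpha$, such that for every admissible input of Algorithm~\ref{alg} and every $N\ge1$,
\begin{equation}\label{eq:nonsym}
 J(x_N)\le C\,d\sqrt\kappa\,\bigl(N^{\alpha-1}+\eps\bigr)\,J(x_0).
\end{equation}
If $\eps\le1/(4Cd\sqrt\kappa)$, then any $\lceil(4Cd\sqrt\kappa)^{1/(1-\alpha)}\rceil$ consecutive sweeps halve the energy, and $x_m\to\xs$ geometrically.
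\end{theorem}
\begin{proof}
By~\eqref{eq:cea}, $\|u_k^m-x_0\|_H\le KE$ for all $k$ and $m$.
If $\|x_{m-1}-x_0\|_H\le3KE$, then $\|u_k^m-x_{m-1}\|_H\le4KE$, and $\eps\le1/2$ gives $\|x_m-x_0\|_H\le3KE$.
By induction, $D\le4KE$.

Let $\alpha'$ be the midpoint of $(2\vartheta/\pi,\alpha)$.
Apply Lemma~\ref{lem:qo} with exponent $\alpha'$, $g_0=x_0$ and $M=2N$ to the sequence~\eqref{eq:seq}.
The vectors $h_k^m$ are its even-numbered increments.
Hence $\ell_NS_k\le C_1N^\alpha E$, where $C_1$ depends only on $\vartheta$ and $\alpha$.

Each $u_d^m$ lies in the space $\cV_d$ of sweep $N$, so $J(u_d^N)\le K^2J(u_d^m)$ by~\eqref{eq:cea}.
Lemma~\ref{lem:avg} now gives
\[
 J(u_d^N)\le K^3(d-1)\sqrt\kappa\,\bigl(C_1N^{\alpha-1}+9K^2\eps\bigr)E^2.
\]
Since $J(x_N)\le2J(u_d^N)+2\eps^2D^2$, we obtain~\eqref{eq:nonsym}.
Applying it from the output of any sweep proves the halving.
It also bounds the iterates between two halvings, which gives geometric convergence.
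\end{proof}

\begin{remark}
For $\vartheta<\pi/4$ we may take $\alpha<1/2$.
The number of sweeps then still grows more slowly than $\kappa$.
\end{remark}

\section{A worst-case example}\label{sec:lower}
We show that both square roots in Theorem~\ref{thm:spd} are needed.
The system consists of about $d/2$ independent problems, each attached to a pair of neighbouring modes.
While the algorithm works on one of them, the residuals of the later ones are hidden from it, so it has to solve them one after another.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\kappa\ge90d$.
There are an SPD system with condition number at most $\kappa$ and an initial guess such that the exact version of Algorithm~\ref{alg} satisfies
\[
 J(x_m)\ge\left(1-\frac{35m}{\sqrt{d\kappa}}\right)J(x_0),\qquad J(x_0)>0.
\]
\end{theorem}
\begin{proof}
\emph{The system.}
Put $B=\lfloor d/2\rfloor$ and $n=\lfloor\sqrt{\kappa/(45B)}\rfloor\ge2$.
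Every mode has an orthonormal basis of \emph{letters} $\la,\lb,\num0,\dots,\num n$.
A word denotes the tensor product of its letters, and an exponent denotes repetition.
Let $x_0=\num0^d$, and for $p=1,\dots,B$ let
\[
 v_{p,j}=\la^{2p-2}\,\num{\lceil j/2\rceil}\,\num{\lfloor j/2\rfloor}\,\num0^{d-2p}
 \quad(j=1,\dots,2n),\qquad F_p=\sum_{p'>p}v_{p',1}.
\]
All words of $F_p$ begin with $\la^{2p}$.
Let $F_p'$ be obtained from $F_p$ by changing the letter in position $2p-1$ to $\lb$.
The vectors $v_{p,j}$ and $F_p'$ are mutually orthogonal, and $\|F_p'\|^2\le B-1$.

Put $\sigma_j=(-1)^{j+1}$ for $1\le j\le2n-2$, and $\sigma_{2n-1}=0$.
Define
\[
 q_{p,0}=v_{p,1},\qquad
 q_{p,j}=\sqrt{2n}\,v_{p,j+1}+\sigma_jF_p'\quad(0<j<2n),\qquad q_{p,2n}=0,
\]
and, for $j=1,\dots,2n$,
\[
 w_{p,j}=q_{p,j-1}-q_{p,j},\qquad
 s_{p,j}=v_{p,1}+\frac{v_{p,2}+\dots+v_{p,j}}{\sqrt{2n}}.
\]
We call the vectors with a common index $p$ a \emph{block}.
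Different blocks of the vectors $w_{p,j}$ and $s_{p,j}$ are orthogonal.
The product $(q_{p,i},s_{p,j})$ is $1$ for $i<j$ and $0$ otherwise.
So the matrices $W$ and $S$ with columns $w_{p,j}$ and $s_{p,j}$ satisfy $W^\top S=I$.
Let $\Pi$ be the orthogonal projector on the complement of $\Span\{v_{p,j}\}=\Span\{s_{p,j}\}$, and set
\[
 A=WW^\top+B\,\Pi,\qquad \xs=x_0+\sum_{p,j}s_{p,j},\qquad y=A\xs.
\]
Then $AS=W$, and the vectors $s_{p,j}$ are $A$-orthonormal.

\emph{The condition number.}
In each block, $(I-\Pi)W$ is bidiagonal with entries of modulus at most $\sqrt{2n}$, and $\Pi W$ has $2n$ columns of norm at most $2\sqrt{B-1}$.
Thus $\|W\|^2\le8n+8n(B-1)$ and $\|A\|\le(8n+1)B$.
Similarly, $\|s_{p,j}\|^2\le2$ gives $\|S\|^2\le4n$.

Every vector can be written as $x=SW^\top x+(I-SW^\top)\Pi x$.
Summation by parts shows that
\[
 SW^\top\Pi x=\sum_p(F_p',\Pi x)\,\frac1{\sqrt{2n}}\sum_{j=1}^{2n-1}\sigma_jv_{p,j+1}.
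\]
This vector is orthogonal to $\Pi x$, and its squared norm is at most $(B-1)\|\Pi x\|^2$.
Therefore
\[
 \|x\|^2\le\bigl(\sqrt{4n}\,\|W^\top x\|+\sqrt B\,\|\Pi x\|\bigr)^2\le(4n+1)\,(x,Ax).
\]
So $A$ is SPD, with condition number at most $(4n+1)(8n+1)B\le45n^2B\le\kappa$.

\emph{The iterates.}
Let $x_{p,j}$ be the sum of $x_0$ and of all $s_{p',j'}$ with $(p',j')\le(p,j)$ in lexicographic order.
Its residual is $q_{p,j}+F_p$, and its energy is the number of terms $s_{p',j'}$ that are still missing.
For $i=1,\dots,n$, call sweep number $(p-1)(n-1)+i$ the \emph{$i$-th sweep of block $p$}.
The last sweep of a block is thus the first sweep of the next block.
We claim the following.
\begin{itemize}
\item In the $i$-th sweep of block $p$, steps $2p-1$ and $2p$ return $x_{p,2i-1}$ and $x_{p,2i}$.
Steps that are not of this form for any block leave the iterate unchanged.
\item Before step $2p-1$ of such a sweep, $\la^{2p-2}\in\cL_{2p-2}$. For $p=1$ this is trivial.
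\item If $i<n$, then $z_k=0$ for all $k\ge2p$ in this sweep.
\end{itemize}
We use induction over the steps.
In the exact version, the previous iterate lies in the current local space.
It is therefore enough to check that the stated correction lies in this space too, and that the new residual is orthogonal to it.
Note that every right space is contained in the span of the suffixes of words that occur in earlier iterates.
Consider the $i$-th sweep of block $p$.

\emph{Steps $k\le2p-2$, for $i\ge2$.}
The iterate is $x_{p,2i-2}$.
In positions $2p-1$ and $2p$, the words of its residual carry $\num i\num{i-1}$, $\la\la$ or $\lb\la$.
No word of an earlier iterate does.
Hence the residual is orthogonal to $\cV_k$, and the iterate does not change.
For $i=1$, these steps are covered by the last sweep of block $p-1$.

\emph{Step $2p-1$.}
The space $\cR_{2p-1}$ contains $\num c\num0^{d-2p}$ for $0\le c<i$.
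For $c=0$ this comes from $x_0$.
For $c\ge1$ it follows by induction on $c$.
Indeed, the row of $x_{p,2c}$ with index $\la^{2p-2}\num c$ is a combination of $\num{c-1}\num0^{d-2p}$ and $\num c\num0^{d-2p}$, and its second coefficient is nonzero.
Hence $s_{p,2i-1}\in\cV_{2p-1}$.

In position $2p$, the residual of $x_{p,2i-1}$ carries $\num i$ or $\la$, whereas earlier iterates carry only letters $\num c$ with $c<i$.
So the step returns $x_{p,2i-1}$.
Its residual begins with $\la^{2p-2}$ and therefore equals $z_{2p-1}$.
The enrichment adds to $\cL_{2p-1}$ the vector $\la^{2p-2}\num i$ and, if $p<B$, the vector $\la^{2p-2}(\la+\sigma_{2i-1}\lb)$.

\emph{Step $2p$ and later steps.}
Now $\cL_{2p-1}$ contains $\la^{2p-2}\num c$ for $1\le c\le i$, so $s_{p,2i}\in\cV_{2p}$.

Suppose that $i<n$.
Before the first sweep of block $p$, the residual $z_{2p-1}$ was always zero.
Hence $\cL_{2p-1}$ lies in the span of $\la^{2p-2}(\la+\lb)$ and of words that end with a letter $\num c$, $c\le i$.
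The $(2p-1)$-th unfolding of the residual of $x_{p,2i}$ has its columns in the span of $\la^{2p-2}\num{i+1}$ and $\la^{2p-2}(\la-\lb)$.
So $P_{2p-1}$ annihilates this residual.
Consequently all steps $k\ge2p$ return $x_{p,2i}$, and $z_k=0$ in these steps.

Suppose that $i=n$.
The residual of $x_{p,2n}$ is $F_p$, which vanishes if $p=B$.
If $p<B$, it is orthogonal to $\cV_{2p}$, because $\cR_{2p}=\Span\{\num0^{d-2p}\}$.
So the step returns $x_{p,2n}$.
For $p<B$ we have $\la^{2p-1}\in\cL_{2p-1}$, since $\sigma_{2n-1}=0$.
Thus $z_{2p}=F_p$, and the enrichment adds $\la^{2p}$ to $\cL_{2p}$.
This completes the induction.

\emph{The count.}
We have $J(x_0)=2nB$.
Each sweep belongs to at most two blocks, and so it reduces the energy by at most $4$.
Since $n\ge\frac23\sqrt{\kappa/(45B)}$ and $B\ge d/3$,
\[
 \frac{J(x_m)}{J(x_0)}\ge1-\frac{2m}{nB}\ge1-\frac{3\sqrt{135}\,m}{\sqrt{d\kappa}}
 \ge1-\frac{35m}{\sqrt{d\kappa}}.\qedhere
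\]
\end{proof}

\section{Conclusion}
When AMEn overwrites its bases, it can need a number of sweeps proportional to $\kappa$ on an SPD system, and it can fail to converge on a nonsymmetric positive definite one.
Retaining the bases removes both obstacles, provided that the truncation errors are at most a suitable multiple of $1/(d\sqrt\kappa)$.
For SPD systems, the exponential bound that follows from~\eqref{eq:old} is replaced by $O(\sqrt{d\kappa}\log(d\kappa))$ sweeps per halving of the energy.
For $\kappa\ge90d$ this is the worst-case behaviour of the method up to the logarithm.
For nonsymmetric systems with a fixed angle $\vartheta<\pi/2$, the number of sweeps is polynomial in $d$ and $\kappa$.

Several questions remain.
We do not know whether the logarithm in Theorem~\ref{thm:spd} is necessary, or whether the exponent in Theorem~\ref{thm:nonsym} is sharp.
As in~\cite{ds2}, the theory prescribes the accuracy of the enrichment and not its rank, so it does not give a polynomial bound on the total cost.
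Finally, we report no numerical experiments, and it remains to be seen how the saving in sweeps compares in practice with the larger ranks of Remark~\ref{rem:rank}.

\end{document}
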